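\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Superpolynomial Lower Bound on Neurons in Two-Hidden-Layer ReLU Networks of Subquadratic Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Two hidden ReLU layers represent every continuous piecewise affine function, but the number of neurons they need is poorly understood. For the maximum of \(n\) numbers, the published constructions have at least exponential size and the published lower bound is quadratic. This paper proves a superpolynomial lower bound that allows arbitrary real weights. For every fixed \(\varepsilon>0\), a two-hidden-layer network that computes the maximum exactly has \(n^{\Omega(\log n/\log\log n)}\) neurons if each second-layer neuron has at most \(n^{2-\varepsilon}\) incoming connections. Connections from first-layer neurons that read at most two inputs are not counted. The bound extends to every order statistic and to every decomposition of the simplex into pyramids over parallelepipeds. The proof turns the network into an identity between rational functions and uses iterated residues to show that a small network cannot produce one of the poles of the maximum. Networks of nearly quadratic or larger fan-in are not covered.
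\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{H}{ow} many neurons a shallow network needs for a given function is a basic question of architecture design. Lee \cite{Lee} showed that computing this number is NP-hard for two-hidden-layer ReLU networks under an \(L^p\) constraint. Hardness of the general problem does not tell us whether the number is large for simple functions. The standard test case is
\[
\MAX_n(x)=\max\{x_1,\ldots,x_n\}.
\]
It has only \(n\) affine pieces, and a tournament computes it with \(O(n)\) neurons in \(\lceil\log_2 n\rceil\) hidden layers. This paper studies the cost of computing it in two.

Work on exact representation first concentrated on depth. Wang and Sun \cite{WangSun} wrote every continuous piecewise affine function on \(\R^d\) as a signed sum of maxima of \(d+1\) affine functions. Arora et al.\ \cite{Arora} deduced that logarithmic depth suffices, and Hertrich et al.\ \cite{Hertrich} conjectured that it is necessary. Bakaev et al.\ \cite{Bakaev} refuted the exact form of that conjecture by computing \(\MAX_5\) with two hidden layers. Computer searches reached larger values of \(n\) \cite{Ruess,WangBasu}. Brunck et al.\ \cite{Brunck} then proved that two hidden layers suffice for every \(n\). They build the simplex from pyramids over parallelepipeds, which they call paramids. Zimmermann \cite{Zimmermann} gave a nonrecursive network of this kind with \(2^{O(n\log n)}\) neurons. The question has therefore moved from depth to size.

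Lower bounds have not kept pace. Safran \cite{Safran} proved that two hidden layers need \(\Omega(n^2)\) neurons for \(\MAX_n\). Depth lower bounds are known when the weights are integers or have restricted denominators \cite{Haase,Averkov}, and when all neurons are compatible with the braid arrangement \cite{Grillo}. Those conditions rule out two hidden layers altogether for large \(n\), so they do not apply to the constructions above. Counting affine pieces, as in \cite{Telgarsky}, gives nothing for a function with \(n\) pieces. Approximation arguments cannot give a superpolynomial bound either, because \(O(n^2)\) neurons approximate the maximum on a cube to any accuracy \cite{SRV}.

This paper proves that exact computation of \(\MAX_n\) with two hidden layers requires \(n^{\Omega(\log n/\log\log n)}\) neurons under one condition on the wiring. Each second-layer neuron may read at most \(n^{2-\varepsilon}\) first-layer neurons that depend on three or more inputs. The weights and biases are arbitrary real numbers, and first-layer neurons may point in any direction. All the two-hidden-layer constructions cited above satisfy the condition. In particular, no choice of paramids gives a network of polynomial size. The result falls short of a bound for all two-hidden-layer networks, and it leaves a gap between quasipolynomial and exponential size.

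Several tools come from earlier work. The Laplace transform of cones is due to Lawrence and to Pukhlikov and Khovanskii, and the decomposition into vertex cones is due to Brion; see \cite{Barvinok}. Iterated residues on hyperplane arrangements are developed in \cite{BrionVergne}. The transform discards lower-dimensional functions, which is also the starting point of \cite{Brunck}. Restricting a network for the maximum to a well-chosen set of inputs follows \cite{Safran}, and random restrictions are classical \cite{FSS}. One step uses the potential argument of the weighted majority algorithm \cite{LW}.

Section II fixes the notation and recalls the transform. Section III expresses the transform of a neuron as a sum of explicit rational functions, called pyramidal fractions. Section IV shows that pyramidal fractions whose poles involve many coordinates must cancel. Section V combines this with a random restriction to obtain the lower bound and its consequences. Section VI concludes.

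\section{Preliminaries}

Write \(\sigma(y)=\max\{0,y\}\) and \([N]=\{1,\ldots,N\}\), and let \(\e_j\) be the standard basis vectors. Logarithms have base two. A linear form is identified with its coefficient vector. The support of a subspace is the union of the supports of its elements.

\begin{definition}[Two-hidden-layer network]
A two-hidden-layer ReLU network is a function
\[
\Phi(x)=w_3^\top\sigma\bigl(W_2\,\sigma(W_1x+b_1)+b_2\bigr)+b_3
\]
with real parameters. Its size is the total number of hidden neurons. A first-layer neuron is \emph{wide} if its row of \(W_1\) has at least three nonzero entries. The \emph{wide fan-in} is the largest number of wide neurons that enter one second-layer neuron with nonzero weight.
\end{definition}

\begin{definition}[Hinge sums and presentations]
A \emph{hinge sum} is a function
\[
g=\ell_0+\sum_{\ell}\kappa_\ell\,\sigma(\ell),
\]
where \(\ell_0\) is linear and \(\ell\) ranges over finitely many linear forms, the \emph{hinges} of \(g\). A hinge is wide if it involves at least three variables. A set \(A\) of variables is an \emph{anchor set} of \(g\) if every hinge involves at most one variable outside \(A\).

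A \emph{presentation} of \(f\) of size \(M\) is an identity
\[
f=g_0+\sum_{t=1}^{M}c_t\,\sigma(g_t)
\]
in which all \(g_t\) are hinge sums with hinges from a common list of at most \(M\) forms. Its wide fan-in is the largest number of wide hinges of a \(g_t\) with \(t\ge1\).
\end{definition}

The \emph{localization} of a continuous piecewise affine function \(f\) at \(v\) is
\[
f_v(x)=\lim_{\tau\downarrow0}\frac{f(v+\tau x)-f(v)}{\tau}.
\]
For a hinge sum \(g\), localization keeps \(\sigma(\ell)\) when \(\ell(v)=0\), and otherwise replaces it by \(\ell\) or \(0\) according to the sign of \(\ell(v)\). Hence \((g_v)_w=g_{v+\tau w}\) for small \(\tau>0\). If \(g(v)=0\), then \(\sigma(g)_v=\sigma(g_v)\), and this function is invariant under translation by \(v\). If \(g(v)\ne0\), then \(\sigma(g)_v\) is a hinge sum. Localizing a presentation thus gives a presentation of the same size, in which the terms with \(g_t(v)\ne0\) have been absorbed into \(g_0\).

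The proof uses two standard facts about polyhedra \cite[Chapters 6 and 8]{Barvinok}.

\begin{lemma}[Polyhedra modulo lines]
\label{lem_cones}
\leavevmode
\begin{enumerate}
\item[(a)] There is a linear map \(\mathcal L\) from the span of the indicator functions of polyhedral cones in \(\R^N\) to the rational functions of \(\xi\in\R^N\) with the following properties. If \(C\) contains a line, then \(\mathcal L(\one_C)=0\). Otherwise \(\mathcal L(\one_C)=\int_Ce^{-\langle\xi,x\rangle}\,\mathrm dx\) in the interior of the dual cone.
\item[(b)] For every polyhedron \(P\), the function
\[
\one_P-\sum_{v\text{ vertex of }P}\one_{v+\operatorname{cone}(P-v)}
\]
is a linear combination of indicator functions of polyhedra that contain lines.
\end{enumerate}
\end{lemma}

Let \(f=\sum_C\ell_C\one_C\) be a finite sum with polyhedral cones \(C\) and linear forms \(\ell_C\). Its \emph{transform} is
\[
\widehat f=\sum_C\ell_C(-\partial_\xi)\,\mathcal L(\one_C).
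\]
This equals \(-\sum_j\partial_{\xi_j}\mathcal L(\partial_jf)\), and \(\mathcal L\) vanishes on lower-dimensional cones. So \(\widehat f\) depends only on the values of \(f\) almost everywhere. It is the Laplace transform when \(f\) is supported in a cone without lines. It is zero when \(f\) is invariant along a line. In particular, hinge sums have transform zero when \(N\ge2\).

\section{Formation of Pyramidal Fractions}

This section computes the transforms of the target and of a single neuron. The target is taken in the form
\[
\mu_N(x)=\max\{0,x_1,\ldots,x_N\}.
\]

\begin{lemma}[Transform of the maximum]
\label{lem_max}
For every \(N\ge1\),
\[
\widehat{\mu_N}(\xi)=\frac{(-1)^{N-1}}{\xi_1\cdots\xi_N\,(\xi_1+\cdots+\xi_N)}.
\]
\end{lemma}

\begin{proof}
On the cone where \(\mu_N=x_a\), use the nonnegative coordinates \(x_a\) and \(x_a-x_j\) for \(j\ne a\). This cone contributes
\[
(\xi_1+\cdots+\xi_N)^{-2}\prod_{j\ne a}(-\xi_j)^{-1}.
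\]
Summing over \(a\) gives the formula.
\end{proof}

\begin{lemma}[Separable neuron]
\label{lem_separable}
Let \(\psi(x)=\sum_j\bigl(b_j\sigma(x_j)-a_j\sigma(-x_j)\bigr)\). Then
\[
\widehat{\sigma(\psi)}
=\sum_{(i,\gamma)}\frac{|\gamma|}{\xi_i^2}
\prod_{j\ne i}\left(\frac1{\xi_j-b_j\xi_i/\gamma}-\frac1{\xi_j-a_j\xi_i/\gamma}\right).
\]
The sum ranges over the pairs \((i,b_i)\) with \(b_i>0\) and the pairs \((i,a_i)\) with \(a_i<0\).
\end{lemma}

\begin{proof}
Fix \(w\ne0\) and a generic positive \(\xi\). Partial fractions in \(\tau\) give
\[
\prod_j\frac1{\xi_j-w_j\tau}
=\sum_{i:\,w_i\ne0}\frac1{\xi_i-w_i\tau}\prod_{j\ne i}\frac1{\xi_j-w_j\xi_i/w_i}.
\]
For imaginary \(\tau\), the left side is the Fourier transform of the image of the measure \(e^{-\langle\xi,x\rangle}\mathrm dx\) on the positive orthant under \(x\mapsto\langle w,x\rangle\). Similarly, \(1/(\xi_i-w_i\tau)\) corresponds to the image of \(e^{-\xi_iy}\mathrm dy\) on \(y\ge0\) under \(y\mapsto w_iy\). The identity is therefore one between measures on \(\R\). Integrating \(\sigma\) against them shows that the positive orthant contributes
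\[
\sum_{i:\,w_i>0}\frac{w_i}{\xi_i^2}\prod_{j\ne i}\frac1{\xi_j-w_j\xi_i/w_i}
\]
to the transform of \(\sigma(\langle w,x\rangle)\). This also holds for \(w=0\).

On the orthant with signs \(\delta_j\in\{\pm1\}\), we have \(\psi=\langle w,x\rangle\), where \(w_j=b_j\) if \(\delta_j=1\) and \(w_j=a_j\) otherwise. Reflecting coordinates shows that this orthant contributes
\[
\sum_{i:\,\delta_iw_i>0}\frac{|w_i|}{\xi_i^2}\prod_{j\ne i}\frac{\delta_j}{\xi_j-w_j\xi_i/w_i}.
\]
Summing over the signs proves the lemma.
\end{proof}

A neuron with \(k\) anchors gives terms of the same shape with \(k\) further denominators. Fix an integer \(k\ge1\).

\begin{definition}[Pyramidal fraction]
A \emph{pyramidal fraction} on a subspace \(V\subset\R^N\) is a rational function
\begin{equation}
\label{eq_fraction}
R=\frac{c}{\xi_i^2}\prod_{\lambda\in\Lambda}\frac1\lambda
\prod_{j\in B}\left(\frac1{\xi_j-\beta_j\xi_i}-\frac1{\xi_j-\alpha_j\xi_i}\right).
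\end{equation}
Here \(c\ne0\), \(\alpha_j\ne\beta_j\), and \(\Lambda\) is a set of at most \(k\) linear forms. The forms \(\xi_i\), \(\lambda\in\Lambda\), and \(\xi_j\) for \(j\in B\) must together be a basis of \(V^*\). The coordinate \(\xi_i\) is the \emph{apex}, and the factor with index \(j\) is \emph{pair \(j\)}. The \emph{polar forms} are the elements of \(\Lambda\) and the forms \(\xi_j-\alpha_j\xi_i\) and \(\xi_j-\beta_j\xi_i\).
\end{definition}

\begin{lemma}[Expansion of an anchored neuron]
\label{lem_expansion}
Let \(g\) be a hinge sum on \(\R^N\) with an anchor set \(A\) of size \(k\le N-2\). Then \(\widehat{\sigma(g)}\) is a finite sum of pyramidal fractions on \(\R^N\). Each has \(|\Lambda|=k\), an apex index \(i\notin A\), and \(B=[N]\setminus(A\cup\{i\})\). Moreover, for each there are a vector \(v\in\operatorname{span}\Lambda\) and a nonzero \(\gamma\in\{g_v(\e_i),-g_v(-\e_i)\}\) such that
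\begin{equation}
\label{eq_slopes}
\alpha_j=-\frac{g_v(-\e_j)}{\gamma},\qquad
\beta_j=\frac{g_v(\e_j)}{\gamma}\qquad(j\in B).
\end{equation}
\end{lemma}

\begin{proof}
Let \(f=\sigma(g)\) and \(a\in A\). Write \(f=\sum_C\ell_C\one_C\) almost everywhere, with each cone on one side of \(\{x_a=0\}\). Apply Lemma~\ref{lem_cones}(b) to each slice \(C\cap\{x_a=\pm1\}\) and take cones over the resulting polyhedra. The closed cone over a polyhedron with a line contains a line. The tangent cone at a point \(v\) of the slice gives \((C+\R v)\cap\{v_ax_a\ge0\}\), which contains a line unless \(v\) is a vertex. Thus \(f\) has the same transform as
\[
\sum_v\one_{\{v_ax_a\ge0\}}\,f_v,
\]
where \(v\) ranges over the vertices of all the slices.

If \(g(v)\ne0\), the summand is a sum of functions of at most two linear forms. Its transform is zero because the dimension is at least three. If \(g(v)=0\), then \(f_v=\sigma(g_v)\) is invariant along \(v\). Substituting \(x=yv+x'\) with \(y\ge0\) and \(x'_a=0\) gives
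\[
\widehat{\sigma(g)}
=\sum_{v:\,g(v)=0}\frac1{\langle\xi,v\rangle}\;
\widehat{\sigma(g_v|_{x_a=0})}.
\]
The last transform is taken in the variables other than \(a\), and \(g_v|_{x_a=0}\) has anchor set \(A\setminus\{a\}\).

Repeat this for all \(k\) anchors. Each resulting term has denominators \(\langle\xi,v_1\rangle,\ldots,\langle\xi,v_k\rangle\), which make up \(\Lambda\). Their coefficients on \(A\) form a triangular matrix with diagonal entries \(\pm1\). The iterated localization is \(g_v\) for some \(v\) in their span. Its restriction to \(x_A=0\) has only hinges in one variable, so it is separable with slopes \(-g_v(-\e_j)\) and \(g_v(\e_j)\). Apply Lemma~\ref{lem_separable} and discard the terms that vanish.
\end{proof}

\section{Cancellation of Pyramidal Fractions}

The transform of the maximum has a pole along a form that involves all coordinates. This section shows that fractions with such poles must cancel one another. There may be exponentially many fractions, but their slopes \(\alpha_j,\beta_j\) follow few patterns. Residues then isolate a nonzero sum of fractions, and a moment distinguishes that sum from all the others.

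Throughout the section,
\begin{equation}
\label{eq_range}
D\ge2k+2,\qquad N\ge11D,
\end{equation}
where \(D\) is an integer.

\begin{definition}[Regular family]
A \emph{split fraction} of rank \(\rho\) is a pyramidal fraction \(R\) on \(\R^N\) whose set \(\Lambda\) is divided into \(\rho\) \emph{outer} forms and \(k-\rho\) \emph{inner} forms. Define
\begin{itemize}
\item \(Z(R)\) as the span of the outer forms,
\item \(U(R)\) as the common kernel of the apex, the inner forms, and the coordinates \(\xi_j\) with \(j\in B\),
\item \(E(R)\) as the union of \([N]\setminus B\) and the supports of the inner forms.
\end{itemize}
A \emph{profile} consists of an index \(i\) and numbers \((\alpha_j,\beta_j)_{j\in[N]}\). The fraction \(R\) \emph{follows} it if \(R\) has apex \(\xi_i\) and has these slopes for every \(j\notin E(R)\).

A finite family of split fractions of rank \(\rho\) is \emph{\(D\)-regular} if two conditions hold. Every member has \(|E(R)|\le D\). For every subspace \(Z\), there are at most \(2^D\) profiles such that each member with \(Z(R)=Z\) follows one of them.
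\end{definition}

By the basis condition, \(\R^N=Z(R)^\perp\oplus U(R)\), and restriction identifies \(Z(R)\) with the dual of \(U(R)\). The support of \(U(R)\) has at most \(k\) elements and avoids \(B\cup\{i\}\).

Suppose that a rational function \(G\) on \(V\) has at most a simple pole along \(\{h=0\}\). Its residue there is the restriction of \(hG\) to that hyperplane. A \emph{chain} is a sequence of subspaces starting at \(\R^N\), each cut out of the previous one by a chosen linear form. The residue along a chain is taken step by step and is linear in \(G\). A function \emph{survives} the chain if its residue is nonzero.

\begin{lemma}[Residues]
\label{lem_residues}
Consider a chain ending at a subspace \(V\) with \(\dim V\ge k+3\), and a pyramidal fraction \(R\) on \(\R^N\) that survives it.
\begin{enumerate}
\item[(a)] Each step is cut out by a polar form of \(R\), which is said to be \emph{used}. The residue is a pyramidal fraction on \(V\). Up to a constant, it is obtained by deleting the factors that contain the used forms.
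\item[(b)] Suppose that \(k+2\) coordinates are nonzero multiples of one nonzero form \(s\) on \(V\). Then the apex of \(R\) is a nonzero multiple of \(s\) on \(V\), and \(\widehat{\mu_N}\) does not survive.
\end{enumerate}
\end{lemma}

\begin{proof}
In dimension at least \(k+3\), a pyramidal fraction has at least two pairs. Each pair has the apex as a factor of its numerator, so there is no pole along the apex. The polar forms are pairwise nonproportional. Hence all poles are simple, and a residue along one of them deletes its factor. The remaining basis forms restrict to a basis on the hyperplane. This proves (a).

Two of the \(k+2\) coordinates have indices in \(B\cup\{i\}\). If one is the apex, the first claim in (b) holds. Otherwise one of their pairs is used, since coordinates of unused pairs are independent on \(V\). That coordinate is then a multiple of the apex, and the claim holds again.

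The denominator of \(\widehat{\mu_N}\) has one form more than the dimension, and omitting any one leaves a basis. Residues preserve this property. If \(\widehat{\mu_N}\) survived, the coordinates that are nonzero on \(V\) would therefore be pairwise independent.
\end{proof}

\begin{lemma}[Decay]
\label{lem_decay}
Let \(R\) be a pyramidal fraction on \(V\), and let \(L\subset V\) be a subspace of dimension \(k+1\). For generic \(\xi\in V\) and \(u\in L\),
\[
R(\xi+\tau u)=O(\tau^{-k-2})\qquad(\tau\to\infty).
\]
\end{lemma}

\begin{proof}
Every basis of \(V^*\) has at least \(k+1\) elements that do not vanish on \(L\). If the apex vanishes on \(L\), one of them is a coordinate \(\xi_j\) with \(j\in B\), because \(|\Lambda|\le k\). Its pair decays like \(\tau^{-2}\), and \(k\) other factors decay at least like \(\tau^{-1}\). If the apex does not vanish on \(L\), multiply out the pairs in \eqref{eq_fraction}. Each resulting denominator is a product over a basis with the apex repeated, so at least \(k+2\) of its factors grow linearly.
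\end{proof}

\begin{lemma}[Isolation]
\label{lem_isolation}
In a \(D\)-regular family, let \(G\) be the sum of the members with \(Z(R)=Z\) and \(U(R)=U\). Suppose that \(G\ne0\). Let \(f_j\) be the projection of \(\e_j\) to \(Z^\perp\) along \(U\). Then \(G\) survives a chain that passes through \(Z^\perp\) and ends at a subspace \(V\) with the following properties.
\begin{enumerate}
\item[(i)] On \(V\), some \(k+2\) coordinates are nonzero multiples of one nonzero coordinate \(s\).
\item[(ii)] There is a set \(J\subset[N]\setminus\supp U\) with \(|J|\ge N-10D\) such that the \(f_j\) with \(j\in J\) form a basis of \(V\cap\{s=0\}\).
\item[(iii)] On \(V\cap\{s=1\}\), with coordinates \((\xi_j)_{j\in J}\), the residue of \(G\) is
\[
\sum_{w\in Q}T(w)\prod_{j\in J}\frac1{\xi_j-w_j},
\]
where \(Q\) is a product of two-point sets and \(T\ne0\).
\end{enumerate}
\end{lemma}

\begin{proof}
The chain is built in three stages.

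\emph{Stage 1.} Write each summand as \(\omega_RR'\), where \(\omega_R\) is the reciprocal of the product of its outer forms. Then \(R'\) is invariant along \(U\). For generic \(\xi\in Z^\perp\),
\[
u\mapsto G(\xi+u)=\sum_RR'(\xi)\,\omega_R(u)
\]
is a nonzero function on \(U\). It is a combination of reciprocals of products of bases of \(U^*\). In positive dimension, such a function has negative degree and hence a pole. Its residue there is a nonzero function of the same kind. Continuing down to the zero subspace and adding \(Z^\perp\) to each subspace gives a chain from \(\R^N\) to \(Z^\perp\) that \(G\) survives.

From now on, each step is taken along a pole of the current residue \(G'\) on the current subspace \(V\). Thus \(G'\) stays nonzero and some summand always survives. Call \(j\) \emph{free} if \(j\notin\supp U\) and \(f_j\in V\). A form that vanishes on \(U\) has the same value at \(f_j\) as at \(\e_j\). This applies to the coordinates outside \(\supp U\) and to all polar forms except the outer ones. Consequently,
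\begin{equation}
\label{eq_free}
j\notin E(R)\text{ and pair }j\text{ unused}
\ \Longrightarrow\ j\text{ is free}
\end{equation}
for every surviving summand \(R\). The counts below show, at every step, that at most \(9D\) pairs outside \(E(R)\) have been used. So at least \(N-10D\ge k+3\) indices are always free, and Lemma~\ref{lem_residues} applies throughout.

\emph{Stage 2.} We claim that \(G'\) has a pole other than the hyperplanes \(\{\xi_j=0\}\) with \(j\notin\supp U\). Otherwise \(G'\) is a nonzero polynomial divided by a product of distinct coordinates of this kind. Let \(L\) be spanned by the \(f_j\) for \(k+1\) free indices. Along a generic direction in \(L\), at most \(k+1\) factors of that denominator grow. Then \(G'\) is not \(O(\tau^{-k-2})\), contrary to Lemma~\ref{lem_decay}.

Take \(2k+1\) steps along such poles. A surviving summand has then used at least \(k+1\) pairs. The used form of each has a nonzero slope, since otherwise the step would have been along \(\{\xi_j=0\}\). These coordinates and the apex give (i). Let \(s\) be that apex. By Lemma~\ref{lem_residues}(b), the apex of every later survivor is a nonzero multiple of \(s\), so (i) persists. The index of \(s\) is not free, because \(s\) is proportional on \(V\) to another coordinate outside \(\supp U\). Hence \(s(f_j)=0\) for every free \(j\).

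\emph{Stage 3.} Call a hyperplane of \(V\) \emph{standard} if it is \(\{\xi_j=cs\}\) with \(j\) free and \(c\in\R\). A profile \emph{predicts} this hyperplane if \(cs\) equals \(\alpha_j\xi_i\) or \(\beta_j\xi_i\) on \(V\). Give mass one to each of the at most \(2^D\) profiles for \(Z\). Repeat the following steps until neither is possible.
\begin{itemize}
\item Step along a nonstandard pole of \(G'\).
\item Step along a standard pole of \(G'\) that is predicted by at most two thirds of the total mass. Halve the mass of every profile that did not predict it.
\end{itemize}
The process ends because each step lowers the dimension.

Suppose that \(R\) survives a standard step with index \(j\notin E(R)\). The used form is nonzero at \(f_j\), so it belongs to pair \(j\). The profile followed by \(R\) therefore predicts the step. An index is no longer free after its standard step. Thus this profile is halved at most \(D\) times. Each standard step multiplies the total mass by at most \(5/6\). After \(m\) standard steps,
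\[
2^{-D}\le2^D(5/6)^m,
\]
so \(m\le8D\). By \eqref{eq_free}, a step of this stage that uses a pair outside \(E(R)\) is standard. At most \(2k+1+8D\le9D\) such pairs are therefore used in total.

At the end, let \(J\) be the set of free indices. All poles of \(G'\) are standard, and each is predicted by more than two thirds of the mass. A profile predicts at most two hyperplanes for each \(j\). Hence \(G'\) has at most two poles for each \(j\).

Let \(u\in V\) be nonzero with \(s(u)=0\). Every surviving summand tends to zero along \(u\), since its apex is constant along \(u\) and some other basis form is not. If also \(\xi_j(u)=0\) for all \(j\in J\), then \(G'\) is polynomial along \(u\) and so vanishes identically. This is impossible, which proves (ii). Taking \(u=f_j\) shows that \(G'\) tends to zero in each variable \(\xi_j\). Partial fractions in each variable now give (iii).
\end{proof}

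\begin{lemma}[Nonzero moment]
\label{lem_moment}
Let \(T\ne0\) be a function on a product \(Q\subset\R^J\) of two-point sets, and write
\[
\langle T,P\rangle=\sum_{w}T(w)P(w).
\]
Suppose that \(\langle T,P\rangle=0\) for all polynomials of degree less than \(|J|-k\). Let \(\theta_1,\ldots,\theta_m\) be linear forms, not necessarily distinct, each with more than \(2(k+m)\) nonzero coefficients. Then \(\langle T,P\rangle\ne0\) for some multiple \(P\) of \(\theta_1\cdots\theta_m\) with \(\deg P\le|J|\).
\end{lemma}

\begin{proof}
Let \(d\) be the least degree of a polynomial with \(\langle T,P\rangle\ne0\). Multilinear polynomials give all functions on \(Q\), so \(|J|-k\le d\le|J|\). On \(Q\), a monomial that is not squarefree agrees with a polynomial of lower degree. Thus \(T\) defines a nonzero functional on the part of degree \(d\) of
\[
\mathcal B=\R[\xi_j:j\in J]/(\xi_j^2:j\in J).
\]
This functional sends \(P\) to the coefficient of \(\prod_{j\in J}\xi_j\) in \(bP\), for some nonzero \(b\in\mathcal B\) of degree \(|J|-d\le k\).

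Multiplication by a form with support \(S\) is injective on \(\mathcal B\) in degrees below \(|S|/2\). The standard argument \cite{Stanley} is as follows. Rescale the variables so that the form is \(\sum_{j\in S}\xi_j\). Let \(X\) be multiplication by it, and let \(X^*\) be the adjoint in the monomial basis. The operator \(X^*X-XX^*\) multiplies the monomial with support \(I\) by \(|S|-2|I\cap S|\). This is positive in the stated degrees, so \(X^*X\) is positive definite there.

It follows that \(b\,\theta_1\cdots\theta_m\ne0\) in \(\mathcal B\). Choose a monomial that occurs in it, and let \(P_0\) be the product of the remaining variables. Then \(P=\theta_1\cdots\theta_mP_0\) has degree \(d\) and \(\langle T,P\rangle\ne0\).
\end{proof}

\begin{lemma}[Cancellation]
\label{lem_cancellation}
Suppose that \(\widehat{\mu_N}\) is the sum of a \(D\)-regular family of rank \(\rho\ge1\). Let \(Z\) be a \(\rho\)-dimensional space of forms in which every nonzero form has more than \(14kD\) nonzero coefficients. Then the members with \(Z(R)=Z\) sum to zero.
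\end{lemma}

\begin{proof}
Group these members by \(U(R)\) and discard the groups whose sum is zero. Suppose that some group remains. Choose a remaining group for which \(|\supp U|\) is largest, and apply Lemma~\ref{lem_isolation} to its sum \(G\).

Take the residue of the whole identity along the resulting chain. By Lemma~\ref{lem_residues}(b), \(\widehat{\mu_N}\) does not survive. If a member survives, the first \(\rho\) forms that it uses span \(Z\). Inner forms and forms of pairs have at most \(D\) nonzero coefficients, so these \(\rho\) forms are its outer forms. Thus only members with \(Z(R)=Z\) survive, and the residues of the remaining groups sum to zero.

Identify \(V\cap\{s=1\}\) with \(\R^J\). Call a function on \(\R^J\) \emph{simple} if it is a constant divided by a product of \(|J|\) affine functions with independent linear parts. For a sum \(H\) of simple functions and \(w\in\R^J\), let \(T_H(w)\) be the iterated residue of \(H\) along the forms \(\xi_j-w_j\), in a fixed order. If \(H\) is simple, then \(T_H\) is supported at the common zero of its affine functions. By translation, the value there depends only on the constant and the linear parts. For the residue of \(G\), this construction returns the function \(T\) of Lemma~\ref{lem_isolation}.

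Let \(H\) be the residue of one surviving member \(R\). Its apex is constant on \(\R^J\). Multiplying out its pairs gives simple functions with equal linear parts and alternating signs, whose zeros are the vertices of a parallelepiped. Therefore
\begin{equation}
\label{eq_difference}
\langle T_H,P\rangle=c'\Bigl(\prod_{j}\nabla_{u_j}\Bigr)P(w_0)
\end{equation}
for some \(c'\) and \(w_0\). Here \(j\) ranges over the unused pairs, \(u_j\) is the corresponding edge vector, and \(\nabla_uP(w)=P(w+u)-P(w)\). There are at least \(|J|-k\) unused pairs. In particular, \(T\) annihilates all polynomials of degree less than \(|J|-k\).

Let \(j\in J\setminus E(R)\). Pair \(j\) is unused, because \(\xi_j\) is not a multiple of \(s\) on \(V\). Regard \(u_j\) as a vector in \(V\subset\R^N\), and let \(\bar u_j\) be its multiple with \(j\)-th coordinate one. It is annihilated by the apex, by the inner forms, and by all \(\xi_l\) with \(l\in B\setminus\{j\}\). The same holds for \(\e_j\). Hence
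\begin{equation}
\label{eq_edge}
\bar u_j-\e_j\in U(R)\qquad(j\in J\setminus E(R)).
\end{equation}

We now choose a test polynomial. For \(a\in\supp U\), let \(\theta_a\) be the linear part of \(\xi_a\) on \(\R^J\). There is a nonzero \(\eta\in Z\) that agrees with \(\xi_a\) on \(U\). Since \(f_j-\e_j\in U\) and \(\eta(f_j)=0\), the \(j\)-th coefficient of \(\theta_a\) is
\[
\xi_a(f_j)=\eta(f_j-\e_j)=-\eta(\e_j).
\]
So \(\theta_a\) has more than \(14kD-10D\ge4kD\) nonzero coefficients. Also \(4kD\ge2(k+k(D+1))\). Lemma~\ref{lem_moment} gives a polynomial \(P\) with
\[
\deg P\le|J|,\qquad
\prod_{a\in\supp U}\theta_a^{D+1}\ \Big|\ P,\qquad
\langle T,P\rangle\ne0.
\]

It remains to show that the other groups contribute nothing to this moment. Let \(R\) be a survivor from a remaining group with \(U'=U(R)\ne U\).

Suppose first that \(\supp U\subset\supp U'\). By the choice of \(U\), the supports are equal. For \(j\in J\setminus E(R)\), the vectors \(\bar u_j\) and \(f_j\) lie in \(V\cap\{s=0\}\), and by \eqref{eq_edge} they have the same coordinates on \(J\). They are thus equal, and \(f_j-\e_j\in U\cap U'\). This is a proper subspace of \(U\), so some nonzero \(\eta\in Z\) vanishes on it. Then \(\eta(\e_j)=0\) for all \(j\in J\setminus E(R)\), and \(\eta\) has at most \(11D\) nonzero coefficients. This contradicts the assumption on \(Z\).

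So there is \(a\in\supp U\setminus\supp U'\). By \eqref{eq_edge}, \(\theta_a\) vanishes on at least \(|J|-D\) of the edge vectors. Write \(P=\theta_a^{D+1}P'\), where \(\deg P'<|J|-D\). Differences along those edges commute with multiplication by \(\theta_a\) and together annihilate \(P'\). Hence \eqref{eq_difference} is zero for \(R\).

The total moment is therefore \(\langle T,P\rangle\ne0\), although the residues sum to zero. This contradiction shows that no group remains.
\end{proof}

\section{Minimum Neuron Numbers for the Maximum}

The cancellation lemma first gives a bound for presentations with small anchor sets. A random restriction then produces such a presentation from a network.

\begin{lemma}[Anchored presentations]
\label{lem_anchored}
Suppose that \(\mu_N\) has a presentation of size \(M\ge1\) in which every \(g_t\) with \(t\ge1\) has an anchor set \(A_t\) of size \(k\ge1\). Then
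\[
N<11\,(15k)^k\,\bigl\lceil(2k+2)\log(3MN)\bigr\rceil.
\]
\end{lemma}

\begin{proof}
For \(0\le\rho\le k\), put
\[
D_\rho=(15k)^{k-\rho}\bigl\lceil(2k+2)\log(3MN)\bigr\rceil.
\]
Suppose that \(N\ge11D_0\). Then \eqref{eq_range} holds for every \(D_\rho\). Since \(\widehat{g_0}=0\), Lemma~\ref{lem_expansion} writes \(\widehat{\mu_N}\) as a sum of pyramidal fractions. Call a split fraction \emph{admissible} if it arises from one of these by changing the constant and replacing \(\Lambda\) by another basis of its span.

We first count profiles. Let \(R\) be admissible with \(Z(R)=Z\), and let \(g_t\), \(i\), \(v\), and \(\gamma\) be its data in \eqref{eq_slopes}. Outside \(E(R)\), the vector \(v\) agrees with some \(z\in Z\). Let \(v'\) agree with \(v\) on \(A_t\cup\{i\}\) and with \(z\) elsewhere. A hinge of \(g_t\) that involves a variable \(j\notin A_t\) is supported in \(A_t\cup\{j\}\). Hence \(v\) and \(v'\) give the same slopes in direction \(\e_j\) for \(j=i\) and for every \(j\notin E(R)\).

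The vector \(v'\) lies in \(Z+\R^{A_t\cup\{i\}}\), which has dimension at most \(2k+1\). On this space, the \(M\) hinges take at most \((2M+1)^{2k+1}\) sign patterns. A profile followed by \(R\) is determined by \(t\), \(i\), the sign pattern, and one of two choices of \(\gamma\). The number of profiles needed for \(Z\) is thus at most
\[
2MN(2M+1)^{2k+1}\le2^{D_k}.
\]

We show by descending induction that \(\widehat{\mu_N}\) is the sum of a \(D_\rho\)-regular family of admissible fractions of rank \(\rho\). For \(\rho=k\), declare all forms of \(\Lambda\) outer. Then \(|E(R)|=k+1\le D_k\).

Given the family of rank \(\rho\ge1\), delete every group that sums to zero by Lemma~\ref{lem_cancellation}. For each remaining \(R\), the outer forms \(\eta_1,\ldots,\eta_\rho\) have a nonzero combination \(\lambda=\sum_ld_l\eta_l\) with at most \(14kD_\rho\) nonzero coefficients. Substitute
\[
\frac1{\eta_1\cdots\eta_\rho}
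=\sum_{l:\,d_l\ne0}\frac{d_l}{\lambda\prod_{l'\ne l}\eta_{l'}}
\]
and declare \(\lambda\) inner. The new fractions are admissible of rank \(\rho-1\), and
\[
|E|\le D_\rho+14kD_\rho\le D_{\rho-1}.
\]
This completes the induction.

At rank zero, every polar form has at most \(D_0<N\) nonzero coefficients. No member then has a pole along \(\xi_1+\cdots+\xi_N=0\), which contradicts Lemma~\ref{lem_max}.
\end{proof}

\begin{lemma}[Restriction]
\label{lem_restriction}
Let \(F\le n^2\) be sufficiently large, and let \(1\le r\le\log F\) be an integer. Suppose that \(\MAX_n\) has a presentation of size \(M\le F^{r/10}\) and wide fan-in at most \(n^2/F\). Put \(N=\lfloor F^{1/16}\rfloor\). Then \(\mu_N\) has a presentation of size \(M\) in which every \(g_t\) with \(t\ge1\) has an anchor set of size \(3r\).
\end{lemma}

\begin{proof}
To \emph{delete} a set of variables, localize at a vector that is negative on them and zero elsewhere, and then set them to zero. This turns a presentation of a maximum into a presentation of the maximum of the remaining variables.

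\emph{Step 1.} Localize at \((1,\ldots,1)\). The target is unchanged, and the coefficients of every remaining hinge sum to zero. A hinge that is not wide is now a multiple of some \(x_j-x_l\). Since \(\sigma(cy)-|c|\sigma(y)\) is linear, the hinges on the same two variables can be merged into one. Let \(\Gamma_t\) be the graph of the pairs \(\{j,l\}\) for which \(\sigma(x_j-x_l)\) has a nonzero coefficient in \(g_t\).

\emph{Step 2.} Choose a uniformly random set \(S_1\) of \(\lfloor F^{1/4}\rfloor\) variables. Any \(u\) given variables lie in \(S_1\) with probability at most \(q^u\), where \(q=F^{1/4}/n\le F^{-1/4}\). A hinge with at least \(r\) variables is therefore supported in \(S_1\) with probability at most \(F^{-r/4}\).

For each \(t\), at most \(r^2n^2/F\) pairs of variables occur together in a wide hinge of \(g_t\) with fewer than \(r\) variables. The probability that \(S_1\) contains \(r\) disjoint such pairs is at most
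\[
(r^2n^2q^2/F)^r=(r^2F^{-1/2})^r\le F^{-r/4}.
\]
Since \(2MF^{-r/4}<1\), some \(S_1\) avoids all these events. Delete its complement with a generic vector, so that only hinges supported in \(S_1\) remain. Let \(A'_t\) consist of the variables in a maximal set of disjoint pairs that occur together in wide hinges of \(g_t\). Then \(|A'_t|\le2r\), and each wide hinge of \(g_t\) involves at most one variable outside \(A'_t\). Later restrictions of these hinges keep this property.

\emph{Step 3.} Put \(K=\lceil\log^3F\rceil\). Give each variable in \(S_1\) a uniform color in \([K]\) and a fair bit, all independently. For \(u=1,\ldots,K\), delete the variables with color \(u\) and bit one, using the vector that equals \(-1\) on them.

Suppose that \(\Gamma_t\) has a matching of size \(K^3\) in \(S_1\setminus A'_t\). With probability at least \(1-Ke^{-K}\), every color class contains one of its edges. Consider such an edge \(\{j,l\}\) in round \(u\), and fix all other bits. No other hinge of \(g_t\) involves both \(j\) and \(l\). Hence the value of the current \(g_t\) at the deletion vector has a nonzero mixed difference in these two bits. With probability at least \(1/4\), this value is nonzero and the term is absorbed into \(g_0\). The term remains after all rounds with probability at most \(Ke^{-K}+(3/4)^K\).

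As \(\log M\le\log^2F\), the sum of these probabilities is less than \(1/2\). With probability at least \(1/2\), the set \(S_2\) of variables with bit zero contains at least half of \(S_1\). Fix an outcome for which this holds and all terms with such a matching are absorbed. For each remaining term, the graph \(\Gamma_t\) on \(S_2\setminus A'_t\) has a vertex cover \(C_t\) of size at most \(2K^3\).

\emph{Step 4.} Choose a uniformly random \(S_3\subset S_2\) of size \(N+1\). For large \(F\),
\[
\Pr\bigl[|C_t\cap S_3|\ge r\bigr]
\le\left(\frac{2K^3(N+1)}{|S_2|}\right)^r\le F^{-r/8}.
\]
Since \(MF^{-r/8}<1\), some \(S_3\) avoids all these events. Delete the other variables. Then \((A'_t\cup C_t)\cap S_3\) is an anchor set of size at most \(3r\). Finally, set one variable to zero and enlarge each anchor set to size exactly \(3r\).
\end{proof}

\begin{theorem}[Neuron lower bound]
\label{thm_main}
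There is an absolute constant \(F_0\) such that the following holds for \(F_0\le F\le n^2\). If a two-hidden-layer ReLU network with \(M\) neurons and wide fan-in at most \(n^2/F\) equals \(\MAX_n\) on \([0,1]^n\), then
\[
\log M\ge\frac{\log^2F}{2000\log\log F}.
\]
The same bound holds for presentations. In particular, for every fixed \(0<\varepsilon\le2\), wide fan-in at most \(n^{2-\varepsilon}\) implies
\[
M\ge n^{\Omega(\log n/\log\log n)}.
\]
\end{theorem}

\begin{proof}
Localize the network at \((1/2,\ldots,1/2)\). A first-layer neuron gives a hinge if its preactivation vanishes there, and a linear function otherwise. A second-layer neuron gives a term \(\sigma(g_t)\) if its preactivation vanishes there, and a hinge sum otherwise. The result is a presentation of \(\MAX_n\) of size \(M\) with wide fan-in at most \(n^2/F\).

Put
\[
r=\left\lfloor\frac{\log F}{100\log\log F}\right\rfloor,\qquad k=3r,
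\]
and suppose that \(M\le F^{r/10}\). Lemmas~\ref{lem_restriction} and~\ref{lem_anchored} give
\[
\lfloor F^{1/16}\rfloor<(15k)^k\cdot O(\log^3F).
\]
But \(15k\le\log F\), so \((15k)^k\le F^{3/100}\). This is a contradiction for large \(F\). Hence \(M>F^{r/10}\), and \(r\ge\log F/(200\log\log F)\) gives the stated bound. For the last claim, take \(F=n^\varepsilon\).
\end{proof}

\begin{corollary}[Paramid decompositions]
Every expression of \(\MAX_n\) as a real linear combination of paramid support functions
\[
\max\Bigl\{\langle\gamma,x\rangle,\ \sum_{l=1}^{n}\max\{\langle a_l,x\rangle,\langle b_l,x\rangle\}\Bigr\},
\]
with arbitrary \(\gamma,a_l,b_l\in\R^n\), has \(n^{\Omega(\log n/\log\log n)}\) terms.
\end{corollary}

\begin{proof}
Each such function is a linear form plus \(\sigma(g)\), where \(g\) has at most \(n\) hinges. An expression with \(m\) terms is thus a presentation of size \(nm\) and wide fan-in at most \(n\). Apply Theorem~\ref{thm_main} with \(F=n\).
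\end{proof}

\begin{corollary}[Order statistics]
Fix \(0<\varepsilon\le2\). For every \(j\in[n]\), a two-hidden-layer network with wide fan-in at most \(n^{2-\varepsilon}\) that computes the \(j\)-th largest coordinate on \([0,1]^n\) has \(n^{\Omega(\log n/\log\log n)}\) neurons.
\end{corollary}

\begin{proof}
Localize at the center of the cube to obtain a presentation. Negating the inputs and the output replaces \(j\) by \(n+1-j\), so assume \(j\le(n+1)/2\). Localize at the indicator vector of \(j-1\) variables and set those variables to zero. This gives a presentation of \(\MAX_{n-j+1}\) without increasing the wide fan-in. Apply Theorem~\ref{thm_main} with \(F=n^\varepsilon/4\).
\end{proof}

Exactness is essential in these statements. As in \cite{SRV}, consider
\[
\Phi_\lambda(x)=\sum_{i=1}^n\sigma\Bigl(\sigma(x_i)-\lambda\sum_{j\ne i}\sigma(x_j-x_i)\Bigr).
\]
This network has \(n^2+n\) neurons and no wide neuron. For \(\lambda\ge0\), it is bounded by \(n\) on \([0,1]^n\). As \(\lambda\to\infty\), it tends to \(\MAX_n\) at every point of the cube with distinct coordinates. It therefore meets every positive \(L^p\) tolerance for \(1\le p<\infty\).

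\section{Conclusion}

Two hidden layers can compute the maximum of \(n\) numbers, but with wide fan-in at most \(n^{2-\varepsilon}\) they need \(n^{\Omega(\log n/\log\log n)}\) neurons, whatever the weights. Within this class, flattening a tournament of linear size to two hidden layers has superpolynomial cost. The minimum neuron count also jumps from at most \(n^2+n\) at every positive \(L^p\) tolerance to a superpolynomial value at tolerance zero.

Two questions remain open. The first is whether the fan-in condition can be removed. It is used only in Step 2 of Lemma~\ref{lem_restriction}, and Theorem~\ref{thm_main} shows that a polynomial-size network would need a second-layer neuron that reads at least \(n^{2-o(1)}\) wide neurons. The second is whether the bound can be made exponential. The present argument loses a factor \(15k\) for each anchor in Lemma~\ref{lem_anchored}, which limits it to quasipolynomial size.

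\begin{thebibliography}{99}

\bibitem{Lee}
S.~Lee, ``NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks,'' arXiv:2610.11313, 2026.

\bibitem{WangSun}
S.~Wang and X.~Sun, ``Generalization of hinging hyperplanes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4425--4431, 2005.

\bibitem{Arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' in \emph{Proc. ICLR}, 2018.

\bibitem{Hertrich}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella, ``Towards lower bounds on the depth of ReLU neural networks,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{Bakaev}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff, ``Better neural network expressivity: Subdividing the simplex,'' in \emph{Proc. STOC}, 2026.

\bibitem{Ruess}
K.~Rue{\ss} \emph{et al.}, ``Shallower ReLU network representations via exact linear algebra,'' arXiv:2607.21651, 2026.

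\bibitem{WangBasu}
Z.~Wang and A.~Basu, ``Representing MAX functions using two-hidden-layer ReLU networks,'' arXiv:2608.25221, 2026.

\bibitem{Brunck}
F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff, ``Two ReLU layers is all you need,'' arXiv:2610.28587, 2026.

\bibitem{Zimmermann}
J.~P. Zimmermann, ``Two hidden layers suffice: The caterpillar net,'' arXiv:2610.26795, 2026.

\bibitem{Safran}
I.~Safran, ``A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory,'' arXiv:2601.01417, 2026.

\bibitem{Haase}
C.~Haase, C.~Hertrich, and G.~Loho, ``Lower bounds on the depth of integral ReLU neural networks via lattice polytopes,'' in \emph{Proc. ICLR}, 2023.

\bibitem{Averkov}
G.~Averkov, C.~Hojny, and M.~Merkert, ``On the expressiveness of rational ReLU neural networks with bounded depth,'' in \emph{Proc. ICLR}, 2025.

\bibitem{Grillo}
M.~Grillo, C.~Hertrich, and G.~Loho, ``Depth-bounds for neural networks via the braid arrangement,'' in \emph{Proc. NeurIPS}, 2025.

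\bibitem{Telgarsky}
M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. COLT}, 2016, pp.~1517--1539.

\bibitem{SRV}
I.~Safran, D.~Reichman, and P.~Valiant, ``How many neurons does it take to approximate the maximum?'' in \emph{Proc. SODA}, 2024, pp.~3156--3183.

\bibitem{Barvinok}
A.~Barvinok, \emph{Integer Points in Polyhedra}. European Mathematical Society, 2008.

\bibitem{BrionVergne}
M.~Brion and M.~Vergne, ``Arrangement of hyperplanes. I: Rational functions and Jeffrey--Kirwan residue,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~32, no.~5, pp.~715--741, 1999.

\bibitem{FSS}
M.~Furst, J.~B. Saxe, and M.~Sipser, ``Parity, circuits, and the polynomial-time hierarchy,'' \emph{Math. Systems Theory}, vol.~17, pp.~13--27, 1984.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Inf. Comput.}, vol.~108, no.~2, pp.~212--261, 1994.

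\bibitem{Stanley}
R.~P. Stanley, \emph{Algebraic Combinatorics: Walks, Trees, Tableaux, and More}. Springer, 2013.

\end{thebibliography}

\end{document}
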